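# Exact Posterior Contraction for the Jump Heights of Multiple Change-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step signal of length $n$, with at most $K\ge2$ change-points and segments of length at least $D$, is observed in Gaussian noise of variance $\sigma^2$. We study the recovery of its jump heights under $l^q$ loss for every $q>0$. Zhong et al. (2022) gave the posterior contraction rate $K\log^{q/2}(n/K)$ for $q\le2$, with an unspecified constant, in a working model where the differenced data are independent. We show that the minimax rate in the actual model is $\sigma^qK\{1+\log(n/K)/D\}^{q/2}$. When $D=o\{\log(n/K)\}$ we find the exact asymptotic risk, for fixed or growing $K$. For growing $K$ it equals
$$\max\Big\{2^{q/2},\frac{2+2^q}{3}\Big\}\,\sigma^qK\Big\{\frac{\log(n/K)}{D}\Big\}^{q/2}.$$
The least favorable jumps come in pairs for $q<2$ and in triples for $q>2$. A spike-and-slab posterior on a randomly rotated binary tree attains both the rate and the constant without knowledge of $K$, $D$ or $q$. No rotation is needed on the class considered by Zhong et al. The posterior can be sampled exactly in $O(n\log n)$ operations.

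***Keywords—*** Change-point, Exact minimax constant, Minimum spacing, Posterior contraction, Spike-and-slab

## 1 Introduction

A change-point analysis usually reports the size of each shift as well as its position. Both are recorded in the vector of first differences of the signal, called the jump height vector. Zhong, Ma, Zhang and Liu (2022) built their non-segmental method, NOSE, around this vector. Their main result (Theorem 1 there) states that, for $0<q\le2$, a Gamma–Indian buffet posterior has $l^q$ loss at most a large multiple of $K\log^{q/2}(n/K)$ as $K\to\infty$.

This article is motivated by a gap between that theorem and the change-point model. The theorem treats the differenced observations as independent, whereas neighboring differences have correlation $-1/2$. The correlation is useful, because it is what allows the noise to be averaged away over a segment. We determine how much can be gained from it and construct a posterior that realizes the gain. The model and the prior are given in subsections 1.1 and 1.2.

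### 1.1 The jump height vector

We observe
$$y_i=\theta_{0i}+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with $n\ge 2$ and $\sigma$ known. We take $\sigma=1$; in general all losses are multiplied by $\sigma^q$. For $i<n$, let $d_{0i}=\theta_{0,i+1}-\theta_{0i}$ and $y_i^*=y_{i+1}-y_i$.

The change-points form the support $S_0$ of $d_0$. They divide $\{1,\dots,n\}$ into *segments*, denoted by $I$. Let $l_0[K]$ be the class of $d_0$ with $|S_0|\le K$. Let $l_0[K,D]$ be the subclass in which every segment has at least $D$ sites, so that $l_0[K,1]=l_0[K]$. The nonzero heights may be arbitrarily large or small. The loss is
$$\|d-d_0\|_q^q=\sum_{i=1}^{n-1}|d_i-d_{0i}|^q .$$

### 1.2 Shrinkage prior for $d$

#### Atoms

Place the sites on a cycle. Edge $i$ joins sites $i$ and $i+1$ modulo $n$, and $\nabla\theta(i)=\theta_{i+1}-\theta_i$. Put $J=\lceil\log_2n\rceil$ and choose an *origin* $s\in\{1,\dots,n\}$. For $0\le h\le J$, the *cells of height $h$* are the arcs
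$$\{s+i:\ \lfloor l\,n2^{h-J}\rfloor<i\le\lfloor(l+1)n2^{h-J}\rfloor\}\pmod n,\qquad 0\le l<2^{J-h}.$$
They form a binary tree whose root $o$ is the whole cycle. The $n-1$ cells with at least two sites are called *nodes*, and $h(v)$ is the height of node $v$.

The Haar vector $\psi_v$ has unit length and sum zero, vanishes outside $v$, and is constant on each child of $v$. These vectors are an orthonormal basis of the vectors with sum zero. The atom $\nabla\psi_v$ is supported on at most three edges, the *knots* of $v$: the edge separating its children and the edges bordering it.

#### Prior for the active atoms

Let $v$ be a strict descendant of $u$, and put $k(u,v)=h(u)-h(v)$. The child of $u$ containing $v$ consists of $2^{k(u,v)-1}$ cells of height $h(v)$. Let $j(u,v)\ge1$ be the position of $v$ among them, counted from the nearer end. Define
$$\omega(u,v)=\frac{c_0}{k(u,v)^3\,j(u,v)},\qquad c_0=\frac1{100}.$$
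For a set $A$ of non-root nodes, let $v^A$ be the lowest strict ancestor of $v$ in $A\cup\{o\}$, and put
$$w(A)=\prod_{v\in A}\omega(v^A,v).$$

A node is *forced* if it contains site $1$ or site $n$. The set $A$ is *admissible* if it contains all forced non-root nodes. The nodes of $A\cup\{o\}$ are *active*. The prior is
$$\pi(A)\propto w(A)\ \text{ on admissible sets},\qquad b_v\mid A\ \overset{\rm ind}{\sim}\begin{cases}g,&v\text{ active},\\ \delta_0,&\text{otherwise},\end{cases}\qquad d_i=\sum_vb_v\nabla\psi_v(i), \tag{2}$$
where $g(b)=e^{-|b|}/2$.

On the log scale, an isolated atom $k$ generations below an active node costs about $k\log2$, which is the entropy of its position. An atom next to a knot of that node costs only $O(1+\log k)$. A group of nearby jumps therefore pays for its location only once.

#### Choice of the origin

We consider two versions. With a **fixed origin**, $s$ is any deterministic value. With a **random origin**, $s$ is drawn uniformly, independently of the data, and is not updated. In both cases we use the ordinary posterior for the prior (2) with that $s$.

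### 1.3 Related work

#### Review on change-point theory

For $K\ge2$, the minimax squared error for the signal $\theta_0$ is of order $K\log(en/K)$ (Gao et al., 2020; see also Fan and Guan, 2018). Posterior rates for this loss are given by van der Pas and Ročková (2017) and Martin and Shen (2017). Such results bound the jump loss through $\|d-d_0\|_2\le2\|\theta-\theta_0\|_2$, but they give neither the exact constant nor a gain from spacing. Optimal detection and localization of sufficiently strong jumps are studied by Wang et al. (2020) and Verzelen et al. (2023).

The closest work on the jump vector under its actual dependence is Ke et al. (2014). They derive the phase diagram for Hamming loss in a rare and weak model, by reducing the problem to small least favorable configurations. Our constants also come from a local extremal problem. To our knowledge, neither the minimax $l^q$ rate on $l_0[K,D]$ nor the exact constant on $l_0[K]$ has been given for model (1).

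#### Spike-and-slab and tree priors

For independent observations of a sparse vector, exact minimax constants go back to Donoho et al. (1992) and Donoho and Johnstone (1994). Castillo and van der Vaart (2012) obtain posterior $l^q$ rates, and Song (2020) studies sharp constants for posteriors. Our lower bound adapts the classical prior with one spike per block (Johnstone, 2019, Chapter 8).

Several ingredients of the construction are also borrowed. Markov dependence among wavelet indicators, with a two-pass algorithm, appears in Crouse et al. (1998). Tree priors on Haar coefficients are analyzed by Castillo and Ročková (2021). They and Hoffmann et al. (2015) control omitted coefficients by comparing a support with an enlarged one, as we do in Lemma 1. The random origin is a form of cycle spinning (Coifman and Donoho, 1995).

Section 2 states the results, Section 3 describes exact sampling, and Section 4 discusses limitations. All proofs are in the Appendix.

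## 2 Asymptotic behavior of posterior

We give the exact contraction radius, a finite-sample bound in terms of the true segment lengths, and the minimax rate for general spacing.

#### Notation

Let $x_v=\langle y,\psi_v\rangle$ and $\beta_v=\langle\theta_0,\psi_v\rangle$. The vector $(x_v)$ is an invertible linear function of $y^*$. Hence, under the Gaussian likelihood for (1), the posterior is
$$\Pi(A\mid y^*)\propto w(A)\prod_{v\in A}B(x_v),\qquad B(x)=\int e^{bx-b^2/2}g(b)\,db, \tag{3}$$
on admissible sets. Given $A$, the active $b_v$ are independent with densities proportional to $e^{-(b-x_v)^2/2-|b|}$.

The symbols $\mathbb E$ and $\mathbb P$ refer jointly to the data, the origin if it is random, and a posterior draw. For $1\le K\le n$, put
$$\lambda=\log(en/K),\qquad\rho=\sqrt{\lambda/D},\qquad\kappa=\begin{cases}\log(e\lambda)&\text{for a fixed origin},\\1&\text{for a random origin}.\end{cases}$$
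Infima over estimators $\hat d$ include randomized ones, and so include draws from any posterior. Let $\mathcal R_q(n,K,D)$ be the minimax expected loss over $l_0[K,D]$ when $\varepsilon\sim N(0,I_n)$.

The upper bounds need only the following condition.

**(A1)** $E\exp\langle t,\varepsilon\rangle\le\exp(\|t\|_2^2/2)$ for all $t\in\mathbb R^n$.

It holds for independent sub-Gaussian errors with variance proxy one, and for centered Gaussian errors with covariance at most $I_n$.

### 2.1 Posterior contraction

A *burst of size $k\ge2$* is a vector $a=(a_0,\dots,a_k)$ with $a_0=a_k=0$ and $\|a\|_2^2\le2$. Define
$$\Gamma_q(k)=\max_a\sum_{l=1}^k|a_l-a_{l-1}|^q,\qquad\Psi_q(K)=\max\Big\{\sum_t\Gamma_q(k_t):\ k_t\ge2,\ \sum_tk_t\le K\Big\}.$$
The integers $K$ and $D$ may depend on $n$, subject to the following assumption.

**(A2)** $K\ge2$ and $\lambda/(D\kappa)\to\infty$.

For $D=1$ and either choice of origin, the limit in (A2) is equivalent to $K/n\to0$.

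**Theorem 1 (Exact minimax posterior contraction).** *Fix $q>0$, assume (A2), and let*
$$r_n^*=\Psi_q(K)\,\{\log(en/K)/D\}^{q/2}.$$

*(i) Under (A1),*
$$\sup_{d_0\in l_0[K,D]}\mathbb E\big(\|d-d_0\|_q^q/r_n^*-1\big)_+\to0 .$$
*In particular, for every $\epsilon>0$,*
$$\sup_{d_0\in l_0[K,D]}\mathbb E\,\Pi\{\|d-d_0\|_q^q>(1+\epsilon)r_n^*\mid y^*\}\to0 .$$

*(ii) If $\varepsilon\sim N(0,I_n)$, then for every $\epsilon>0$,*
$$\inf_{\hat d}\sup_{d_0\in l_0[K,D]}P\{\|\hat d-d_0\|_q^q>(1-\epsilon)r_n^*\}\to1 .$$

*Consequently $\mathcal R_q(n,K,D)\sim r_n^*$.*

The next result evaluates the constant.

**Proposition 1 (Pairs and triples).** *Let $c_q=\max\{2^{q/2},(2+2^q)/3\}$. For $K\ge2$,*
$$\max\{K/2,\ c_q(K-2)\}\le\Psi_q(K)\le c_qK .$$
*The upper bound is attained if $q\le2$ and $K$ is even, or if $q\ge2$ and $3$ divides $K$. Moreover, $\Psi_2(K)=2K$ for every $K\ge2$.*

The extremal burst is $(0,\sqrt2,0)$ for $q\le2$ and $(0,1,-1,0)$ for $q\ge2$.

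For $D=1$, Theorem 1 treats the class of Zhong et al. under the actual law of the data. It replaces their large constant by the best possible one, and it allows $q>2$ and fixed $K$.

The radius is also smaller than any procedure can achieve in their working model, which in our scaling is $y^*\sim N(d_0,2I_{n-1})$. For a $K$-sparse vector in $\mathbb R^p$ with independent $N(0,2)$ errors, the minimax squared error is asymptotic to $4K\log(p/K)$ when $K\to\infty$ and $K/p\to0$ (Donoho et al., 1992). Apply this to all coordinates for an upper bound, and to the multiples of $D$ for a lower bound. Under (A2) with $K\to\infty$, the working model then has minimax risk $(4+o(1))K\lambda$ on $l_0[K,D]$. The actual model has minimax risk $(2+o(1))K\lambda/D$, which is smaller by the factor $2D$.

### 2.2 Recovery with arbitrary spacing

The next bound holds for every sample size and adapts to each segment separately.

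**Theorem 2 (Segment-wise bound).** *Assume (A1). For each $q>0$ there is a constant $C_q$ such that, for all $1\le K\le n$ and $d_0\in l_0[K]$,*
$$\mathbb E\sum_{i\notin S_0}|d_i|^q\le C_qK\kappa^{q/2},\qquad\mathbb E\|d-d_0\|_q^q\le C_q\Big\{K\kappa^{q/2}+\sum_I\Big(\frac{\lambda}{|I|}\Big)^{q/2}\Big\}.$$

**Theorem 3 (Minimax rate).** *For $K\ge2$ and $n\ge(K+1)(D+1)$,*
$$\mathcal R_q(n,K,D)\asymp K\Big\{1+\frac{\log(en/K)}D\Big\}^{q/2},$$
*with constants depending only on $q$. The posterior with a random origin attains this rate simultaneously for all $K$, $D$ and $q$.*

Thus the logarithm disappears once the segments have length of order $\log(en/K)$, with no condition on the jump heights.

## 3 Bayesian implementation

#### Upward recursion

The Bayes factor is $B(x)=\{\mathsf m(1-x)+\mathsf m(1+x)\}/2$, where $\mathsf m(t)=e^{t^2/2}\int_t^\infty e^{-u^2/2}du$. For each non-root node $v$ and each strict ancestor $u$, compute from the bottom up
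$$Q(v,u)=1\{v\text{ is not forced}\}\prod_{v'}Q(v',u)+\omega(u,v)B(x_v)\prod_{v'}Q(v',v). \tag{4}$$
The products run over those children $v'$ of $v$ that are nodes. By induction, $Q(v,u)$ is the total weight in (3) of the subtree at $v$ when its lowest active strict ancestor is $u$. There are at most $nJ$ pairs $(v,u)$.

#### Exact sampling

Proceed from the root downward. If $u$ is the lowest active strict ancestor of $v$, activate $v$ with probability equal to the second term of (4) divided by $Q(v,u)$. Each active $b_v$ is then drawn from a mixture of two truncated normal laws. After $O(n\log n)$ operations for (4), each independent draw of $d$ takes $O(n)$ operations.

## 4 Discussion

The results show two effects of the dependence among the differenced data.

i) Spacing reduces the loss. The segment length divides the logarithm in the rate until the logarithm no longer matters.

ii) The hardest jumps hide in small groups whose heights sum to zero. A group with squared signal norm below $2\log(n/K)$ can escape detection, and the loss determines whether pairs or triples are worse.

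Our theorems concern the prior (2), and we make no claim about the Gamma–Indian buffet posterior under the actual likelihood. For a fixed origin, the bound has an iterated logarithm, which matters only when $D$ is at least of order $\lambda/\log\lambda$. When $\lambda/D$ stays bounded, we obtain the rate but not the constant. Posterior draws contain small additional jumps, controlled by Theorem 2, so exact support recovery is not claimed. Unknown variance and numerical performance are not studied here.

# Appendix

## A.1 Proofs

Unless other dependence is indicated, $C$ denotes a constant depending at most on $q$.

### A.1.1 Auxiliary lemmas

Assume (A1). The origin is held fixed, except at the end of Lemma 3. The other bounds are uniform in the origin, so they also hold on average over it. We use four properties of the tree.

**(T1)** A cell of height $h\ge1$ has between $2^{h-1}$ and $2^h$ sites, and $\|\psi_v\|_\infty\le2^{1-h(v)/2}$. Fewer than $2^{J-H+1}\le4n2^{-H}$ nodes have height at least $H$.

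**(T2)** Each edge $i\ne s$ separates the children of exactly one node $z(i)$. Put $z(s)=o$. The set $\mathcal N(i)$ of nodes with knot $i$ consists of $z(i)$ and its descendants bordered by $i$. It has at most two nodes per height. Each such descendant $v$ lies at an end of a child of $z(i)$, so $j(z(i),v)=1$.

**(T3)** If $u\supsetneq u'\supsetneq v$, then the values of $k$ and $j$ at $(u',v)$ and at $(u,u')$ are at most those at $(u,v)$. For $j(u',v)$, note that the child of $u'$ containing $v$ lies within the child of $u$ containing $v$. For $j(u,u')$, note that each cell of height $h(u')$ on one side of $u'$ contains a cell of height $h(v)$ on that side of $v$. It follows that adding nodes never decreases a factor already present in $w$. Since $\omega\le1$,
$$w(A\cup F)\ge w(A)w(F). \tag{5}$$

**(T4)** Let $T$ be the set of nodes containing the first or last site of some segment, and let $T_h$ be its nodes of height $h$. Then $|T_h|\le2(K+1)\le4K$. The set $T$ contains the forced nodes and is closed under taking ancestors. A node outside $T$ lies within one segment, so it has $\beta_v=0$. A node of $T$ that meets a segment $I$ contains an end site of $I$, so there are at most two such nodes per height.

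For a family with at most two nodes per height and numbers $t_v\ge0$, we have
$$\Big(\sum_v2^{-h(v)/2}t_v\Big)^q\le C\max_v2^{-qh(v)/4}t_v^q\le C\sum_v2^{-qh(v)/4}t_v^q. \tag{6}$$

**Lemma 1 (Insertion).** *Let $G\subset F$ be fixed sets of non-root nodes. Let $\mathcal A$ be a fixed family of admissible sets $A$ with $A\cap G=\emptyset$ and $w(A\cup F)\ge\gamma w(A)$, where $\gamma>0$. For $0<\delta\le1/4$,*
$$\mathbb P(A\in\mathcal A)\le3^{|F|}\gamma^{-\delta}\exp\{-\delta(1-2\delta)\|\beta_G\|_2^2/2\}.$$

*Proof.* By symmetry, $B(x)\ge B(0)=\mathsf m(1)>1/2$. Also $g(x+t)\ge e^{-|x|}g(t)$ gives $B(x)\ge e^{x^2/2-|x|}B(0)$. Hence, for $A\in\mathcal A$,
$$\Pi(A\cup F\mid y^*)\ge\gamma2^{-|F|}\,\Pi(A\mid y^*)\prod_{v\in G}e^{x_v^2/2-|x_v|}.$$
The map $A\mapsto A\cup F$ is at most $2^{|F|}$-to-one. Summing over $\mathcal A$ gives
$$\Pi(\mathcal A\mid y^*)\le4^{|F|}\gamma^{-1}\prod_{v\in G}e^{-x_v^2/2+|x_v|}.$$
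A probability is at most its $\delta$th power, and $\delta|x|\le(\delta^2x^2+1)/2$. With $\alpha=\delta(1-\delta)$, and since $4^{1/4}e^{1/2}<3$, we get
$$\Pi(\mathcal A\mid y^*)\le3^{|F|}\gamma^{-\delta}e^{-\alpha\|x_G\|_2^2/2}.$$
Now $\|x_G\|_2^2\ge\|\beta_G\|_2^2+2\langle\beta_G,x_G-\beta_G\rangle$. By (A1) and orthonormality, the last exponential has expectation at most $e^{-\alpha(1-\alpha)\|\beta_G\|_2^2/2}$. Finally, $\alpha(1-\alpha)\ge\delta(1-2\delta)$. ∎

The *tops* of a set $G$ of non-root nodes are its members whose parent is not in $G$. Call $G$ an *$m$-patch* if $|G|\le m$ and it has either one top, or two adjacent tops of the same height. Its omitted energy is $X(G)=\sum_{v\in G\setminus A}\beta_v^2$.

**Lemma 2 (Omitted energy).** *Let $G_1,G_2,\dots$ be at most $4K$ fixed disjoint $m$-patches. For every $\eta>0$ there is $C_\eta$ such that, for all $q>0$,*
$$\sum_l\mathbb E\{X(G_l)-(2+\eta)\lambda-C_\eta m\}_+^q\le C_{\eta,q}K .$$

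*Proof.* Let $H_0=\lceil\log_2(2n/K)\rceil$, so that $H_0\log2\le\lambda+1$. For an integer $t\ge0$, put $H=H_0+t$ and let $U$ be the set of non-root nodes of height at least $H$. By (T1), $|U|\le2K2^{-t}$.

If $G_l$ has two tops with common bordering edge $i$, put $G_l^+=(G_l\cup\{z(i)\})\setminus\{o\}$. Otherwise put $G_l^+=G_l$. For a set $\mathcal L$ of indices, let $F=U\cup\bigcup_{l\in\mathcal L}G_l^+$.

Every $v\in F$ has $k(v^F,v)\le H$, and the factors of $w(F)$ are of three kinds:

- A node with parent in $F\cup\{o\}$ has factor $c_0$.
- Each of two adjacent tops has $j(v^F,v)=1$ by (T2) and (T3), so its factor is at least $c_0H^{-3}$.
- At most one further node per patch remains, with factor at least $c_0H^{-3}2^{-H}$.

Thus $w(F)\ge c_0^{|F|}(2^HH^9)^{-|\mathcal L|}$.

Sum over the possible sets $G$ of inactive nodes in $\bigcup_{l\in\mathcal L}G_l$, and bound $\mathbb P(A\cap G=\emptyset)$ by Lemma 1 and (5). This gives
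$$\mathbb E\exp\Big\{\frac{\delta(1-2\delta)}2\sum_{l\in\mathcal L}X(G_l)\Big\}\le6^{|F|}w(F)^{-\delta}\le600^{|U|+2m|\mathcal L|}(2^HH^9)^{\delta|\mathcal L|}.$$
We have $\log(2^HH^9)\le(1+\delta)\lambda+t+C_\delta$. Put
$$\xi_l=(1-2\delta)X(G_l)/2-(1+\delta)\lambda-C'_\delta m$$
with $C'_\delta$ large enough. Then
$$\mathbb E\exp\Big\{\delta\sum_{l\in\mathcal L}(\xi_l-2t)\Big\}\le600^{|U|}e^{-\delta t|\mathcal L|}.$$
Summing over all $\mathcal L$ yields
$$\mathbb E\exp\Big\{\delta\sum_l(\xi_l-2t)_+\Big\}\le600^{|U|}\exp(4Ke^{-\delta t}).$$
By Jensen's inequality,
$$\sum_l\mathbb P(\xi_l>2t+1)\le\sum_l\mathbb E(\xi_l-2t)_+\le C_\delta Ke^{-\delta t}.$$
This holds for every $t$, so $\sum_l\mathbb E(\xi_l)_+^q\le C_{\delta,q}K$. Choose $\delta$ with $2(1+\delta)/(1-2\delta)\le2+\eta$. ∎

Let $\beta_v^*=|\beta_v|$ if $v$ is inactive and shares a knot with an active node. Otherwise let $\beta_v^*=0$.

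**Lemma 3 (Shared knots).** *For either choice of origin, $\mathbb E\sum_{v\in T_h}(\beta_v^*)^q\le CK(h\kappa)^{q/2}$.*

*Proof.* Let $H_v$ be the largest value of $h(z(i))$ over the knots $i$ of $v$. Fix a knot $i$ and write $z=z(i)$. Suppose that $v$ is inactive while $\mathcal N(i)$ contains an active node.

If $z$ is inactive, take a highest active $u\in\mathcal N(i)$. The nodes between $u$ and $z$ belong to $\mathcal N(i)$ and are inactive, so $u^A=z^A$. Inserting $z$ replaces the factor $\omega(z^A,u)$ by $\omega(z^A,z)\omega(z,u)$. By (T2) and (T3), this multiplies $w$ by at least $c_0H_v^{-3}$. Once $z$ is active, inserting $v$ (if $v\ne z$) also multiplies $w$ by at least $c_0H_v^{-3}$.

Apply Lemma 1 to each knot, with $G=\{v\}$, $F=\{v,z\}\setminus\{o\}$, $\gamma=c_0^2H_v^{-6}$ and $\delta=1/4$. We obtain
$$\mathbb E(\beta_v^*)^q\le|\beta_v|^q\min\{1,\,CH_v^{3/2}e^{-\beta_v^2/16}\}\le C\log^{q/2}(eH_v). \tag{7}$$

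At most $4n2^{-H}$ edges have $h(z(i))\ge H$. Hence at most $8n2^{-H}$ nodes of height $h$ have $H_v\ge H$.

For a fixed origin, at most $4K2^{-t}$ nodes of $T_h$ therefore have $H_v\ge H_0+t$. The sum of (7) over $T_h$ is at most $CK\log^{q/2}(eH_0)\le CK\kappa^{q/2}$.

For a random origin, $H_v$ depends only on the position of $v$ in the tree, and $v\in T$ has probability at most $4K2^h/n$. The expected number of $v\in T_h$ with $H_v\ge h+t$ is thus at most $32K2^{-t}$. The expected sum of (7) is at most $CK\log^{q/2}(eh)\le CKh^{q/2}$. ∎

Decompose the error as
$$d_i-d_{0i}=\nabla\zeta(i)-\nabla f(i),\qquad\zeta=\sum_{v\text{ active}}(b_v-\beta_v)\psi_v,\qquad f=\sum_{v\in T\text{ inactive}}\beta_v\psi_v. \tag{8}$$

**Lemma 4 (Active nodes).** *$\mathbb E\|\nabla\zeta\|_q^q\le CK$.*

*Proof.* By (T1), (T2) and (6),
$$\|\nabla\zeta\|_q^q\le C\sum_{v\text{ active}}2^{-qh(v)/4}|b_v-\beta_v|^q.$$
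Given that $v$ is active, the posterior density of $b_v-x_v$ at $t$ is at most $Ce^{-t^2/2+|t|}$. By (A1), $E|x_v-\beta_v|^q\le C$. So the nodes of $T$ contribute at most $CK$ in expectation.

For $u\in T$, let $V_u$ be the set of nodes outside $T$ whose lowest ancestor in $T$ is $u$. It contains no forced node and is closed under taking descendants. For a set $A'$ of strict descendants of $u$, define $w_u(A')$ like $w$, with $u$ as the root.

Condition the posterior on $A\setminus V_u$. The factors of $w$ outside $V_u$ do not depend on $A'=A\cap V_u$. By (T3), the factors inside have product at most $w_u(A')$. The conditional normalizing constant is at least one, because $A'=\emptyset$ is allowed. Hence, for $v\in V_u$, the posterior mean of $|b_v|^q$ is at most
$$\sum_{A'\subset V_u,\ A'\ni v}w_u(A')\int|b_v|^q\prod_{v'\in A'}e^{b_{v'}x_{v'}-b_{v'}^2/2}g(b_{v'})\,db_{v'}.$$
Since $\beta$ vanishes on $V_u$, (A1) gives
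$$\mathbb E|b_v|^q\le C\sum_{A'\ni v}w_u(A'). \tag{9}$$

It remains to bound these prior weights. For given $u$, at most four nodes have the same values of $k$ and $j$, so
$$\sum_{v:\,k(u,v)=k}\omega(u,v)\le4c_0k^{-3}\sum_{j\le2^{k-1}}j^{-1}\le4c_0k^{-2}.$$
For any node $u$, let $Z(u)=\sum_{A'}w_u(A')$, summed over all sets of strict descendants. Classifying $A'$ by its maximal nodes shows, by induction on the height, that
$$Z(u)\le\prod_{v\subsetneq u}\{1+\omega(u,v)Z(v)\}\le\exp(8c_0\pi^2/6)<2.$$

If $v\in A'$, then $u$, $v$ and the ancestors of $v$ in $A'$ form a chain $u=u_0\supsetneq\dots\supsetneq u_l=v$. Assign every other node of $A'$ to its lowest ancestor in the chain. This shows that the sets with a given chain have total weight at most $Z(u_0)\prod_{t=1}^l\omega(u_{t-1},u_t)Z(u_t)$.

We also have $\sum_{k_1+k_2=k}(k_1k_2)^{-2}\le7k^{-2}$, because $(k_1k_2)^{-2}\le2k^{-2}(k_1^{-2}+k_2^{-2})$. Therefore
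$$\sum_{v:\,k(u,v)=k}\ \sum_{A'\ni v}w_u(A')\le2\sum_{l\ge1}\ \sum_{k_1+\dots+k_l=k}\ \prod_{t=1}^l\frac{8c_0}{k_t^2}\le\frac2{k^2}\sum_{l\ge1}(56c_0)^l\le\frac C{k^2}.$$
By (9), the nodes outside $T$ contribute at most
$$C\sum_h|T_h|\sum_{k<h}k^{-2}2^{-q(h-k)/4}\le CK.\qquad∎$$

### A.1.2 Proof of Theorem 2

By (8) and Lemma 4, it suffices to bound $\nabla f$. We control the variation of $f$ within each segment and then its average.

*Variation within segments.* Let $i<n$ with $i\notin S_0$. If $\mathcal N(i)$ has no active node, then
$$\nabla f(i)=\sum_{v\in\mathcal N(i)}\beta_v\nabla\psi_v(i)=d_{0i}=0.$$
Otherwise every inactive $v\in\mathcal N(i)$ has $|\beta_v|=\beta_v^*$. In both cases,
$$|\nabla f(i)|\le C\sum_{v\in\mathcal N(i)\cap T}2^{-h(v)/2}\beta_v^*.$$

Let $O_I$ be the sum of $|\nabla f(i)|$ over the edges $i<n$ with $i,i+1\in I$. A node with such a knot meets $I$, so (T4) allows at most two such nodes of $T$ per height. Each node has at most three knots. Thus (6) and Lemma 3 give
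$$\mathbb E\sum_{i<n,\ i\notin S_0}|\nabla f(i)|^q+\mathbb E\sum_IO_I^q\le C\,\mathbb E\sum_{v\in T}2^{-qh(v)/4}(\beta_v^*)^q\le CK\kappa^{q/2}. \tag{10}$$
This proves the first assertion.

*Segment averages.* Put $Y_v=(|\beta_v|1\{v\text{ inactive}\}-C_*\sqrt\lambda)_+$. For a large absolute constant $C_*$, Lemma 2 applied to single nodes gives $\mathbb E\sum_{v\in T_h}Y_v^q\le CK$ for every $h$ and $q$. Define
$$R_I=\sum_{v\in T,\ v\cap I\ne\emptyset}2^{-h(v)/2}Y_v .$$
A node of height $h$ meets at most $2^h$ segments. So (6) bounds $\mathbb E\sum_IR_I^q$ by $CK\sum_h2^{h-qh/4}$, and for $q\ge8$ we get
$$\mathbb E\sum_IR_I^q\le CK. \tag{11}$$
The inequality $R^q\le1+R^8$ extends (11) to $q<8$.

Let $\bar f_I$ be the average of $f$ on $I$. We have $|\langle\psi_v,1_I\rangle|\le2^{1-h(v)/2}\min(2^{h(v)},|I|)$ and $\sum_h2^{-h/2}\min(2^h,|I|)\le C|I|^{1/2}$. With (T4), this yields
$$|\bar f_I|\le C\sqrt{\lambda/|I|}+2R_I,\qquad\max_I|f-\bar f_I|\le O_I. \tag{12}$$
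At a change-point between $I$ and $I'$, we have $|\nabla f|\le\max_I|f|+\max_{I'}|f|$. The second assertion follows from (10)–(12). ∎

### A.1.3 Proof of Proposition 1

We first show that $\Gamma_q(k)\le c_qk$. For a burst, put $t_l=(a_l-a_{l-1})^2$, and let $\nu=q/2$. The tridiagonal matrix of order $k-1$ with entries $(-1,2,-1)$ has largest eigenvalue $2+2\cos(\pi/k)$. Hence
$$\sum_lt_l\le4+4\cos(\pi/k)\le2k. \tag{13}$$
For $q\le2$, concavity gives $\sum_lt_l^\nu\le2^\nu k$. Applied to the burst $(0,1,-1,0)$, this also shows that $c_q=2^\nu$.

Now let $q\ge2$. By convexity $2^\nu\le(2+4^\nu)/3$, so $c_q=(2+4^\nu)/3$. This settles $k=2$.

For $k\ge4$, note that each $t_l\le4$. Two adjacent $t_l$ sum to at most $3\|a\|_2^2\le6$, and two non-adjacent ones sum to at most $4$. With (13), the vector $(t_l)$ is weakly majorized by $(4,2,1,0)$ if $k=4$, and by $(4,2,2,0,\dots,0)$ if $k\ge5$. The function $t^\nu$ is increasing and convex, and $4^\nu=3c_q-2$. Therefore $\sum_l t_l^\nu\le4c_q-1$ in the first case and $\sum_l t_l^\nu\le5c_q-2$ in the second.

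For $k=3$, we may assume $a_1a_2\le0$, $a_1^2=1+x$ and $a_2^2=1-x$, with $0\le x\le1$. Writing $z=\sqrt{1-x^2}$, the objective is
$$(1+x)^\nu+(1-x)^\nu+(2+2z)^\nu.$$
It equals $3c_q$ at $x=0$. With $\mu=\nu-1$, its derivative on $(0,1)$ is nonpositive provided
$$(1+x)^\mu-(1-x)^\mu\le(2x/z)(2+2z)^\mu .$$
This is immediate if $2x\ge z$. Otherwise $2+2z\ge2(1+x)$. The bounds $\mu\le2^\mu$ and $\log t\le t^{1/2}-t^{-1/2}$ for $t\ge1$ then give
$$(1+x)^\mu-(1-x)^\mu\le\mu(1+x)^\mu\log\frac{1+x}{1-x}\le\{2(1+x)\}^\mu\,\frac{2x}z,$$
as required.

Thus $\Psi_q(K)\le c_qK$. The bursts $(0,\sqrt2,0)$ and $(0,1,-1,0)$ have values $2\cdot2^{q/2}$ and $2+2^q$. Repeating them gives the lower bounds and the stated equalities. For $q=2$, use that every $K\ge2$ is a sum of twos and threes. ∎

### A.1.4 Proof of Theorem 1

By (A2), $\kappa/\rho^2\to0$ and $\lambda\to\infty$, and eventually $D\le\lambda$. Fix $\eta\in(0,1)$ and put
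$$\tau(\eta)=\max_{0\le x\le2}\{(x+3\eta)^q-x^q\},$$
which tends to zero with $\eta$. Below, $o(K)$ means $K$ times a quantity tending to zero uniformly over $l_0[K,D]$. This convention also covers bounded $K$.

#### Proof of (i)

*Step 1: most windows contain little omitted energy.* Let $m=\lceil3/\eta^2\rceil$. Let $W_I$ be the arc of sites within cyclic distance $mD$ of the first site of $I$. Let $\bar f$ be the vector equal to $\bar f_I$ on each segment $I$, and let $\|\cdot\|_W$ be the Euclidean norm on $W$. Call $I$ *good* if
$$\|\bar f\|_{W_I}^2\le(2+\eta)\lambda,$$
and *bad* otherwise. We claim that the expected number of bad segments is $o(K)$.

Take a constant $M\ge6m$, to be chosen below, and an integer $h_1$ with $MD\le2^{h_1}<2MD$. Eventually $h_1\le J-2$. Write $f=f'+f''$, where $f'$ collects the nodes of height at most $h_1$. Since $|W_I|\le3mD\le2^{h_1-1}$, each window lies in a pair of adjacent cells of height $h_1$.

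Such a pair contains at most $4M+1$ first sites of segments, and at most as many last sites. The nodes of $T$ inside the two cells, if there are any, form a patch $G$ with
$$|G|\le(8M+2)h_1=o(\lambda).$$
The squared norm of $f'$ on the pair equals $X(G)$.

The number of cells of height $h_1$ is even, so the adjacent pairs split into two families of disjoint pairs. Each family gives at most $4K$ patches. By Lemma 2 with $\eta/4$ and Markov's inequality, the expected number of pairs with $X(G)>(2+\eta/2)\lambda$ is $O(K/\lambda)$. Each pair contains boundedly many windows. Hence
$$\|f'\|_{W_I}^2\le(2+\eta/2)\lambda \tag{14}$$
apart from an expected $o(K)$ segments.

On any segment $I'$, properties (T1) and (T4) and the definition of $Y_v$ give
$$|f''|+|f-\bar f|\le C\rho/\sqrt M+2R_{I'}+O_{I'},$$
with $C$ absolute. By (10) and (11) with exponent two, the expected number of $I'$ with $2R_{I'}+O_{I'}>\rho/\sqrt M$ is $O(K\kappa/\rho^2)=o(K)$. Each $I'$ meets at most $2m+3$ windows. Together with (14), this shows that, apart from an expected $o(K)$ segments,
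$$\|\bar f\|_{W_I}\le\sqrt\lambda\,\Big\{\sqrt{2+\eta/2}+(C+1)\sqrt{3m/M}\Big\}.$$
Choosing $M$ large proves the claim.

*Step 2: the segment errors are close to bursts.* Call $I$ *loud* if $|\bar f_I|>\eta\rho$. A *run* is a maximal arc of consecutive loud segments on the cycle.

Suppose that a run contains a good segment $I$. The run then has fewer than $3\lambda/(\eta\rho)^2\le mD$ sites in $W_I$. It is an arc containing the center of $W_I$, so it lies entirely within $W_I$. Consequently it has at most $m$ segments and satisfies
$$\sum_{I'\text{ in the run}}(\bar f_{I'}/\rho)^2\le\frac{\|\bar f\|_{W_I}^2}{D\rho^2}\le2+\eta. \tag{15}$$

Call a run *regular* if it contains a good segment and contains neither the first nor the last segment of the signal. The forced nodes are active, so $f$ vanishes at sites $1$ and $n$. The first or last segment can therefore be loud only if its $O_I$ exceeds $\eta\rho$. It follows that the number of loud segments outside regular runs is at most
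$$\#\{I\text{ bad}\}+m\,\#\{I:O_I>\eta\rho\}.$$
This has expectation $o(K)$.

Put $a_I=\sqrt{2/(2+\eta)}\,\bar f_I/\rho$ on regular runs, and $a_I=0$ elsewhere. Then $|a_I-\bar f_I/\rho|\le\eta$, except on loud segments outside regular runs.

By (15), a regular run of $k-1$ segments, with its two flanking zeros, gives a burst of size $k$. It occupies $k$ points of $S_0$, and different runs occupy different points. For the change-point $i$ between $I$ and $I'$, put $\Delta_i=|a_{I'}-a_I|$. Then
$$\Delta_i\le2,\qquad\sum_{i\in S_0}\Delta_i^q\le\Psi_q(K).$$

*Step 3: the loss.* At such a change-point, (8) gives
$$|d_i-d_{0i}|\le|\bar f_{I'}-\bar f_I|+O_I+O_{I'}+|\nabla\zeta(i)|.$$
By (10) and Lemma 4, the last three terms sum to more than $\eta\rho$ at an expected $o(K)$ change-points. So there is a random set $\mathcal E\subset S_0$ with $\mathbb E|\mathcal E|=o(K)$ such that $|d_i-d_{0i}|\le\rho(\Delta_i+3\eta)$ on $S_0\setminus\mathcal E$. Hence
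$$\|d-d_0\|_q^q\le\rho^q\{\Psi_q(K)+K\tau(\eta)\}+\sum_{i\notin S_0}|d_i|^q+\sum_{i\in\mathcal E}|d_i-d_{0i}|^q.$$

By Theorem 2, the first sum has expectation $O(K\kappa^{q/2})=o(K\rho^q)$. By the Cauchy–Schwarz inequality and Theorem 2 with exponent $2q$, the second has expectation at most
$$(\mathbb E|\mathcal E|)^{1/2}(CK\rho^{2q})^{1/2}=o(K\rho^q).$$
Since $\Psi_q(K)\ge K/2$, the quantity in (i) has limit superior at most $2\tau(\eta)$. Let $\eta\to0$. ∎

#### Proof of (ii)

Passing to subsequences, we may assume that $K$ is constant or tends to infinity. In either case there are a fixed $\bar k$ and a family of bursts with these properties:

- each burst has size at most $\bar k$ and squared norm $2$;
- the sizes sum to at most $K$;
- the absolute increments $\Delta$ of all the bursts satisfy $\sum\Delta^q\ge(1-o(1))\Psi_q(K)$.

For constant $K$, take a maximizer. For growing $K$, repeat the extremal burst of Proposition 1.

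*The prior.* Let $N=\lfloor n/\{K(\bar k+1)D\}\rfloor$. Since $D\le\lambda$, we have $\log N\sim\lambda$. Give each burst $a$ its own zone of $N$ disjoint slots, each of length $(\bar k+1)D$. Choose one slot per zone, uniformly and independently. In that slot, let $\theta_0$ take the values $(1-\eta)\rho a_0,(1-\eta)\rho a_1,\dots$ on successive stretches of $D$ sites. Put $\theta_0=0$ elsewhere. Then $d_0\in l_0[K,D]$. Probabilities below are averaged over this prior.

*The occupied slots cannot be found.* An occupied slot has signal norm $\mu=(1-\eta)\sqrt{2\lambda}$. Within a zone, the posterior probability $\pi_l$ of slot $l$ is proportional to $e^{\mu Z_l}$. Given the occupied slot $l_*$, the $Z_l$ are independent normal variables with variance one. Their mean is $\mu$ at $l_*$ and zero elsewhere.

The maximum over the empty slots is $(1+o_P(1))\sqrt{2\lambda}$. It exceeds $Z_{l_*}+1$ with probability tending to one, so $P(\pi_{l_*}>e^{-\mu})\to0$, uniformly over zones. For any set $\mathcal F$ of slots in the zone chosen from the data, possibly with randomization, we obtain
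$$P(l_*\in\mathcal F)\le P(\pi_{l_*}>e^{-\mu})+E\sum_{l\in\mathcal F}\pi_l1\{\pi_l\le e^{-\mu}\}\le o(1)+e^{-\mu}E|\mathcal F|. \tag{16}$$

*The loss.* Given $\hat d$, let $\hat S=\{i:|\hat d_i|>\eta\rho\}$ if this set has at most $K(1+c_q\eta^{-q})$ elements. Otherwise let $\hat S=\emptyset$. Apply (16) to the slots that have an interior edge in $\hat S$, and sum over zones. This gives $E|\hat S\cap S_0|=o(K)$, uniformly in $\hat d$.

On the event $\|\hat d-d_0\|_q^q\le r_n^*$, the size restriction is met, because $r_n^*\le c_qK\rho^q$. On that event, a jump of size $(1-\eta)\rho\Delta$ outside $\hat S$ has error at least $\rho(\Delta-3\eta)_+$. Therefore
$$\|\hat d-d_0\|_q^q\ge\rho^q\big\{(1-o(1))\Psi_q(K)-K\tau(\eta)-2^q|\hat S\cap S_0|\big\}.$$
Choose $\eta$ with $2\tau(\eta)<\epsilon$. By Markov's inequality, the probability that the loss is at most $(1-\epsilon)r_n^*$ tends to zero. This proves (ii), and (i) and (ii) together give $\mathcal R_q(n,K,D)\sim r_n^*$. ∎

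### A.1.5 Proof of Theorem 3

The upper bound is Theorem 2 with $\kappa=1$.

There is a constant $\rho_0$, depending only on $q$, such that $\mathcal R_q\ge K\rho^q/4$ whenever $\rho\ge\rho_0$. Otherwise a sequence with $\rho\to\infty$ would contradict Theorem 1(ii), applied with $\kappa=1$, and the bound $\Psi_q(K)\ge K/2$.

It remains to prove $\mathcal R_q\ge cK$. Let $\theta_0$ start at zero and have $K$ upward jumps of height one. Place the $l$th jump at edge $l(D+1)-1$ or $l(D+1)$, according to independent fair coins. Since $n\ge(K+1)(D+1)$, every such signal has $d_0\in l_0[K,D]$.

The $l$th coin changes the mean of a single observation by one, and no other coin affects that observation. Any guess of the coin is therefore wrong with probability at least $P\{N(0,1)>1/2\}$. Guess it according to whether $\hat d_{l(D+1)}>1/2$. A wrong guess costs at least $2^{-q}$ at that coordinate. Summing over $l$ gives $\mathcal R_q\ge cK$. The two lower bounds together give the stated rate. ∎
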